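# The Price of Free Privacy: Tight Bounds for Noiseless Count Sketch with Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu, Sekar and Smith proposed that Count Sketch, with pairwise independent hash functions and no added noise, is differentially private on Gaussian inputs. We determine how much of this claim can hold. Consider an input of length $n$, a table with $t$ arrays of $k$ bins, and any fixed $\varepsilon>0$. The best failure probability $\delta$ that pairwise independence guarantees is $\Theta(\min\{1,t^2k^2/n\})$. The lower bound is an explicit attack. If the hash functions are affine over $\mathbb F_2$, as in several textbook constructions, and $n=2^d+1$, then $\omega(\sqrt n)$ counters reveal the exact magnitude of a coordinate to an observer who does not know the hash functions. This happens at parameters where the claimed $\varepsilon$ tends to zero. With 4-wise independent signs the answer becomes $\Theta(\min\{1,tk^2/n\})$, and fully random signs do no better. In the regime of the original claim, with sufficiently independent signs, we also obtain the tight bound for $r$-wise independent bins for every fixed $r$.

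## 1 Introduction

Workers in distributed learning compress their updates to save bandwidth and perturb them to protect their data. If compression were private by itself, the second step and its cost in accuracy could be avoided.

Li, Liu, Sekar and Smith [1] based their DiffSketch framework on this idea. They consider Count Sketch [2] with pairwise independent hash functions, applied to a vector whose entries are $\mathcal N(0,\sigma^2)$ and are bounded by $\alpha$ with large probability. Their main theorem asserts that the table is $\varepsilon_0$-differentially private with high probability, where

$$\varepsilon_0=O\!\left(\frac{\alpha^2}{\sigma^2}\cdot\frac{tk^2\ln n}{n}\right)\tag{1}$$

whenever this quantity is small. A footnote in their paper acknowledges problems with the proof. Later work on private Count Sketch adds noise instead [3, 4, 6].

In this work, we show that the answer depends on the independence of the hash functions. Pairwise independence is enough to make Count Sketch accurate. However, it also allows the other coordinates to cancel exactly in a linear combination of the counters, which leaves one coordinate unprotected. We find how often this can happen, and prove that no other form of leakage is worse by more than a constant factor.

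**Contributions.** We give matching upper and lower bounds on the worst-case $\delta$ at fixed $\varepsilon$ and $\alpha/\sigma$ (§3).

| Bins | Signs | Order of worst-case $\delta$ | Range |
|---|---|---|---|
| 2- or 3-wise | 2- or 3-wise | $\min\{1,t^2k^2/n\}$ | $t\ge2$ |
| 2-wise | 4-wise or more | $\min\{1,tk^2/n\}$ | all $t$ |
| $2q$-wise | $C\ln n$-wise or more | $tk^{q+1}/n^q$ | $tk^2\ln n\le cn$ |
| $(2q+1)$-wise | $C\ln n$-wise or more | $tk^{q}/n^q$ | $tk^2\ln n\le cn$ |

The upper bounds hold even if the hash functions are published. The lower bounds hold for every finite $\varepsilon$, even if they are secret. We also give a reconstruction attack that refutes (1), and we determine how much Gaussian padding is needed for standard differential privacy (§4).

## 2 Related Work and Background

**Sketches with added noise.** Zhao et al. [3] and Pagh and Thorup [4] add Gaussian noise to every counter. Privacy then holds for any hash functions. Independence matters only for accuracy, and Kacham et al. [5] derandomize that part of the analysis. Das and Dasgupta [6] reduce the noise by keeping fully random hash functions secret. These results do not cover the noiseless mechanism. We know of no published bounds on the independence that its privacy requires.

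**Privacy without added noise.** Gaussian projections [7] and Flajolet–Martin sketches [8] are private under suitable conditions on the input, provided their randomness is secret. Privacy that comes from randomness in the data was formalized by Bhaskar et al. [9]. That a coordinate is compromised when its unit vector lies in the span of the queries is classical in database auditing [10]. Song et al. [11] study gradient inversion from sketches when the sketching matrix is known. Our attack needs only the table.

**Limited independence.** Bad $r$-wise independent families are known for linear probing, minwise hashing and maximum load [12, 13]. Peled, Yadin and Yehudayoff [14] study the probability that $r$-wise independent bits all equal one, which corresponds to a fixed bin being empty. We need a designated key to be alone in its bin, and for even $r$ this can be $k$ times more likely.

**Tools.** Lemma 4 is due to O'Donnell and Zhao [15], and the moment estimate in Lemma 6 is Rudelson's argument [16]. The correspondence between affine hashing and sampling Walsh–Hadamard coefficients is standard in sparse transforms [17].

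## 3 Differential Privacy of Sketches with Limited Independence

### 3.1 Preliminaries

The input $x\in\mathbb R^n$ is indexed by keys $0,\dots,n-1$. Array $j$ has a bin function $h_j$ and a sign function $s_j$, and stores

$$S[j][b]=\sum_{y:\,h_j(y)=b}s_j(y)\,x_y .$$

We write $S=Ax$, where $A$ has $m=tk$ rows and $A_y$ denotes its column for key $y$. Throughout, $n\ge3$, $m\le n$, and $k\ge2$ is a power of two.

A function is *$r$-wise independent* if its values on any $r$ or fewer keys are independent and uniform. In an *$(r,r')$-scheme*, each $h_j$ is $r$-wise independent, each $s_j$ is $r'$-wise independent, and the $2t$ functions are independent of each other and of the input. The algorithm of [1] is specified as a $(2,2)$-scheme.

We use the model from the proof in [1], with its failure probability made explicit.

**Definition 1.** For $|c|\le\alpha$, let $\mathsf P_{i,c}$ be the law of $Ax$ when $x_i=c$ and the other entries are independent $\mathcal N(0,\sigma^2)$. Set

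$$\delta(\varepsilon)=\sup_{i,\ |c|,|c'|\le\alpha,\ \mathcal E}\ \big[\mathsf P_{i,c}(\mathcal E)-e^{\varepsilon}\,\mathsf P_{i,c'}(\mathcal E)\big],$$

where $\mathcal E$ ranges over events. Define $\delta^{\rm pub}(\varepsilon)$ in the same way for the output $(A,Ax)$. Let $\Delta_{r,r'}$ be the supremum of $\delta(\varepsilon)$ over all $(r,r')$-schemes.

This notion is weaker than standard differential privacy, to which we return in §4.3. Constants in bounds on $\Delta_{r,r'}$ may depend on $\varepsilon$, $\alpha/\sigma$ and $r$.

### 3.2 Differential Privacy Analysis

The *leverage* $\ell_i\in(0,1]$ of coordinate $i$ is the squared length of the projection of $e_i$ onto the row space of $A$. We call $i$ *exposed* if $\ell_i=1$, that is, if $x_i$ is a linear function of the table. Our first lemma reduces privacy to leverage.

**Lemma 1.** Let $\varepsilon>0$ and $\ell_0=\min\{\frac12,\frac{\varepsilon\sigma^2}{8\alpha^2},\frac{\varepsilon^2\sigma^2}{64\alpha^2}\}$. Every scheme satisfies

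$$\max_i\Pr[\ell_i=1]\ \le\ \delta(\varepsilon)\ \le\ \delta^{\rm pub}(\varepsilon)\ \le\ \max_i\mathbb E\,e^{1-\ell_0/\ell_i}\ \le\ \frac{\max_i\mathbb E\,\ell_i}{\ell_0}.$$

Here and below, $\ell_0$ always denotes this constant. We prove every lower bound for the probability of exposure, and every upper bound for $\delta^{\rm pub}$.

**Theorem 1 (Pairwise independence).**

(a) If $t\ge2$ and $r,r'\in\{2,3\}$, then $\Delta_{r,r'}=\Theta(\min\{1,t^2k^2/n\})$.

(b) For every $r'\ge4$, including fully random signs, $\Delta_{2,r'}=\Theta(\min\{1,tk^2/n\})$.

The proof is in Appendix B. For the upper bounds, we add one array at a time. The leverage grows slowly unless the new array has an unusually small bin or nearly meets the span of the earlier arrays. The two lower bounds realize these two events. In (a), two arrays measure the same combination of all coordinates but one. In (b), a key is alone in its bin.

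Theorem 1 shows how far the result of [1] can be taken. Bound (1) predicts privacy when $tk^2\ln n=o(n)$. Under the stated hypotheses, the correct condition is $tk=o(\sqrt n)$. With 4-wise independent signs, the predicted range is valid and can be enlarged by the factor $\ln n$, but no further.

**Theorem 2 (Higher independence).** Fix $r\ge2$, let $q=\lfloor r/2\rfloor$, and put

$$\pi_r=\begin{cases}k^{q+1}/n^q,& r\text{ even},\\ k^{q}/n^q,& r\text{ odd}.\end{cases}$$

There is a constant $c>0$ such that $\Delta_{r,r'}=\Theta(\min\{1,t\pi_r\})$ in each of the following cases:

(a) $tk^2\ln n\le cn$ and $r'\ge2\lceil(r+1)\ln n\rceil$;

(b) $r$ is even, $k^2\le n$, $t^2k\le n$ and $r'\ge2r$;

(c) $r$ is even, $k^2\le n$, $t=O(1)$ and $r'\ge r$.

The proof is in Appendix C. For $r=2,3,4,5$ the rates are $tk^2/n$, $tk/n$, $tk^3/n^2$ and $tk^2/n^2$. In particular, no fixed independence of the bins guarantees a $\delta$ smaller than every inverse polynomial.

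## 4 Proposed Attack

### 4.1 Recovering a Coordinate from the Table Alone

Identify keys with their binary expansions in $\mathbb F_2^w$, and bins with $\mathbb F_2^{\log_2k}$. We call a scheme *affine* if its functions are pairwise independent on $\mathbb F_2^w$ and have the form

$$h_j(y)=M_jy+\beta_j,\qquad s_j(y)=(-1)^{\langle u_j,y\rangle+\gamma_j}.$$

Examples include random binary matrices and random Toeplitz matrices with a random offset, and truncations of $y\mapsto ay+b$ over $\mathrm{GF}(2^w)$.

> **Algorithm 1: Recovering a coordinate from the table $S$.**
> 1. For every $j$ and $v$, compute $\hat S_j(v)=\sum_b(-1)^{\langle v,b\rangle}S[j][b]$.
> 2. Let $\mathcal V$ be the set of all numbers $\pm\hat S_j(v)$, with duplicates removed.
> 3. If some $D>0$ equals $z-z'$ for at least five pairs $(z,z')\in\mathcal V^2$, return $D/2$. Otherwise return $0$.

The algorithm takes $O(m^2\log m)$ operations and does not use the hash functions.

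**Theorem 3 (Attack on affine schemes).** Let $N=2^d$, $t\ge2$, $m\le N$ and $\lambda=\binom t2k^2/(2N)$. Every affine scheme has the following properties.

(a) If $n=N+1$, then $\delta(\varepsilon)\ge\lambda/(1+\lambda)$ for every $\varepsilon$.

(b) If $n=N+1$, $x_N$ is fixed, and the other entries have any joint density, then Algorithm 1 returns $|x_N|$ with probability at least $1-22/\lambda$.

(c) If $n=N$, then $\delta^{\rm pub}(\varepsilon)\le e^{1-\ell_0n/m}$.

When $\sqrt n\ll m\ll n$, adding one coordinate therefore moves the same hash family from $\delta\to0$ to $\delta\to1$. The proof is in Appendix D, where we also show that (a) survives rounding the counters to $O(\log n)$ bits.

**A counterexample to (1).** Take $n=2^d+1$, $t=\Theta(\ln^4n)$, $k^2=\Theta(n/\ln^7n)$ and $\alpha=2\sigma\sqrt{\ln n}$. All entries are bounded by $\alpha$ with probability $1-O(1/n)$, and (1) gives $\varepsilon_0=O(1/\ln n)$. Yet $\lambda=\Theta(\ln n)$, so Algorithm 1 succeeds with probability tending to one.

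### 4.2 Exposing Many Coordinates

Larger tables can expose more coordinates, for a whole interval of lengths $n$.

**Theorem 4 (Number of exposed coordinates).**

(a) If $m\le n/2$, every $(2,2)$-scheme exposes at most $4m^2/n$ coordinates in expectation.

(b) Let $N=2^d\ge k$, $t\ge2$ and $n=N+\nu$ with $1\le\nu\le N$. Every affine scheme exposes all of the last $\nu$ coordinates with probability at least $1-8N\nu/k^2$.

For bounded $t$, the order $m^2/n$ is thus attained. Anyone who knows the hash functions can compute the exposed coordinates exactly. In DiffSketch, every worker knows them.

### 4.3 Consequences for Padding

The implementation in [1] appends Gaussian entries to the input before sketching. If their variance is fixed in advance, this can give standard differential privacy with no distributional assumption on the data.

**Corollary 5.** Append $n_1$ independent $\mathcal N(0,\sigma^2)$ entries to an arbitrary vector in $[-\alpha,\alpha]^{n_0}$ and sketch the result. Call two inputs neighbors if they differ in one entry. The least $\delta$ for which this mechanism is $(\varepsilon,\delta)$-differentially private for every $(r,r')$-scheme obeys Theorems 1 and 2 with $n=n_1+1$.

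For small $\delta$, a guarantee based only on pairwise independence therefore needs $\Theta(t^2k^2/\delta)$ padding entries. With 4-wise independent signs it needs $\Theta(tk^2/\delta)$.

## 5 Evaluation of the Bounds

The constants in Theorem 3(a) are small enough to matter at practical sizes. The values below are computed from its formula, and hold for every affine scheme and every $\varepsilon$.

| $n$ | $t\times k$ | Compression | Lower bound on $\delta$ |
|---|---|---|---|
| 8,193 | $7\times16$ | $73\times$ | 0.24 |
| 8,193 | $7\times32$ | $37\times$ | 0.56 |
| 32,769 | $10\times128$ | $26\times$ | 0.91 |
| 32,769 | $10\times256$ | $13\times$ | 0.97 |

These sizes are close to the unpadded sizes in the experiments of [1]. Those experiments also use padding and sometimes add noise, and we make no claim about their implementation.

## 6 Conclusion

We determined, up to constant factors, the failure probability that pairwise independence guarantees for noiseless Count Sketch. The guarantee ends at about $\sqrt n$ counters, and textbook hash families fail at that size. We also found the tight rate for every fixed independence of the bins in the range of Theorem 2.

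Larger tables with higher independence remain open. For $(2q,2q)$-schemes, inequality (3) below gives $\delta\to0$ when $m=o(n^{q/(q+1)})$. We have shown that this exponent is optimal only for $q=1$.

## References

[1] T. Li, Z. Liu, V. Sekar, V. Smith. Privacy for free: Communication-efficient learning with differential privacy using sketches. arXiv:1911.00972, 2019.

[2] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 2004.

[3] F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, Y.-X. Wang. Differentially private linear sketches: Efficient implementations and applications. *NeurIPS*, 2022.

[4] R. Pagh, M. Thorup. Improved utility analysis of private CountSketch. *NeurIPS*, 2022.

[5] P. Kacham, R. Pagh, M. Thorup, D. Woodruff. Pseudorandom hashing for space-bounded computation with applications in streaming. *FOCS*, 2023.

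[6] S. Das, A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365.

[7] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

[8] A. Smith, S. Song, A. Thakurta. The Flajolet–Martin sketch itself preserves differential privacy. *NeurIPS*, 2020.

[9] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.

[10] F. Chin, G. Özsoyoğlu. Auditing and inference control in statistical databases. *IEEE Transactions on Software Engineering*, 1982.

[11] Z. Song, Y. Wang, Z. Yu, L. Zhang. Sketching for first order method: Efficient algorithm for low-bandwidth channel and vulnerability. *ICML*, 2023.

[12] M. Pătraşcu, M. Thorup. On the $k$-independence required by linear probing and minwise independence. *ICALP*, 2010.

[13] M. Knudsen, M. Stöckel. Quicksort, largest bucket, and min-wise hashing with limited independence. arXiv:1502.05729.

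[14] R. Peled, A. Yadin, A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059.

[15] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.

[16] M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.

[17] R. Scheibler, S. Haghighatshoar, M. Vetterli. A fast Hadamard transform for signals with sublinear sparsity in the transform domain. *IEEE Transactions on Information Theory*, 2015.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 2014.

## A Proof for Lemma 1

**Lower bound.** There are finitely many possible sketching matrices. For each matrix $B$ that exposes $i$, choose $w_B$ with $B^\top w_B=e_i$. Let $\mathcal E$ be the set of tables $S$ such that $\langle w_B,S\rangle=\alpha$ for some such $B$. Then $\mathsf P_{i,\alpha}(\mathcal E)\ge\Pr[\ell_i=1]$.

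If $x_i=0$, then given the true matrix, each $\langle w_B,S\rangle$ is a centered Gaussian or is identically zero. Hence $\mathsf P_{i,0}(\mathcal E)=0$, which proves the first inequality.

**Upper bounds.** The second inequality holds by post-processing. For the third, fix $A$ and write $\ell=\ell_i$. If $\ell>\ell_0$, then $e^{1-\ell_0/\ell}\ge1$ bounds the conditional contribution to $\delta^{\rm pub}$.

Suppose $\ell\le\ell_0$. Let $Q$ be the orthogonal projection onto $\ker A$, and put $z=e_i-Qe_i/(1-\ell)$. Since $Q_{ii}=1-\ell$,

$$z_i=0,\qquad Az=Ae_i,\qquad \|z\|^2=\frac{\ell}{1-\ell}\le2\ell .$$

The table for $x_i=c$ is therefore the image of $\mathcal N(cz,\sigma^2I_{n-1})$ under a map that does not depend on $c$.

The privacy loss between two such Gaussians has law $\mathcal N(\theta^2/2,\theta^2)$, where $\theta^2\le8\alpha^2\ell/\sigma^2\le\varepsilon$. It exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2/(8\theta^2)}\le e^{-\ell_0/\ell}$. Averaging over $A$ proves the third inequality. The last follows from $e^{1-u}\le1/u$ for $u>0$. ∎

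## B Proof for Theorem 1

### B.1 Upper bounds

**Lemma 2.** Every $(2,2)$-scheme has $\mathbb E\ell_i\le12m^2/n$. Every $(2,4)$-scheme has $\mathbb E\ell_i\le36tk^2/n$.

*Proof.* Condition on the first $j-1$ arrays. Let $P$ be the orthogonal projection onto their row space and $Q=I-P$, so that $\operatorname{tr}P\le m$. Write $h=h_j$ and $s=s_j$, and define

$$U_{yb}=\sqrt{k/n}\;s(y)\,\mathbf 1[h(y)=b],\qquad H=U^\top QU .$$

Pairwise independence of the signs gives $\mathbb E\,UU^\top=(k/n)I$.

Adding array $j$ increases $P$ by the projection onto the column space of $QU$. If $H\succeq I/4$, the leverage increases by

$$e_i^\top QUH^{-1}U^\top Qe_i\le4\|U^\top Qe_i\|^2,$$

and the right side has mean at most $4k/n$. Otherwise it increases by at most $1$. It follows that

$$\mathbb E\ell_i\le 4m/n+t\,\sup_P\Pr[H\not\succeq I/4].$$

*Pairwise independent signs.* We have $H=U^\top U-U^\top PU$. The matrix $U^\top U$ is diagonal, with entries $k/n$ times the bin sizes. By Chebyshev's inequality and a union bound, $U^\top U\succeq I/2$ except with probability $4k^2/n$. By Markov's inequality, $\operatorname{tr}(U^\top PU)\le1/4$ except with probability $4km/n$. Hence

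$$\mathbb E\ell_i\le 4m/n+4tk^2/n+4m^2/n\le12m^2/n.$$

*4-wise independent signs.* We may assume $m\le n/2$, as the claim is otherwise trivial. With $E_{b,b'}=e_be_{b'}^\top$,

$$H=\frac kn\sum_yQ_{yy}E_{h(y),h(y)}+\frac kn\sum_{y<y'}Q_{yy'}\,s(y)s(y')\big(E_{h(y),h(y')}+E_{h(y'),h(y)}\big).$$

Thus $\mathbb EH=(\operatorname{tr}Q/n)I\succeq I/2$.

The summands are pairwise uncorrelated. Two terms of the first sum are independent. Any other pair of distinct terms involves a product of two or four distinct signs, which has mean zero given $h$. Therefore

$$\mathbb E\|H-\mathbb EH\|_F^2\le\frac{k^2}{n^2}\Big(\sum_yQ_{yy}^2+4\sum_{y<y'}Q_{yy'}^2\Big)\le\frac{2k^2}{n^2}\|Q\|_F^2\le\frac{2k^2}{n}.$$

So $\Pr[H\not\succeq I/4]\le32k^2/n$, and the claim follows. ∎

### B.2 Collisions between frequencies

Consider an affine scheme whose keys all lie in $\mathbb F_2^{d+1}$, and restrict its functions to that subspace. Let $N=2^d$. Write $\chi_\omega$ for the vector with entries $(-1)^{\langle\omega,y\rangle}$, where $y$ ranges over the keys. Expanding the transform in Algorithm 1 gives

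$$\hat S_j(v)=(-1)^{\gamma_j+\langle v,\beta_j\rangle}\,\langle\chi_{\omega_j(v)},x\rangle,\qquad \omega_j(v)=u_j+M_j^\top v.\tag{2}$$

The transform is invertible, so the vectors $\chi_{\omega_j(v)}$ span the row space of $A$.

Write a frequency as $(\xi,\tau)\in\mathbb F_2^d\times\mathbb F_2$, where $\tau$ corresponds to the highest bit of the key. Call $\xi$ *doubled* if both $(\xi,0)$ and $(\xi,1)$ occur among the $\omega_j(v)$.

**Lemma 3.** Let $t\ge2$ and $\lambda=\binom t2k^2/(2N)$. Some $\xi$ is doubled with probability at least $\lambda/(1+\lambda)$. If $m\le N$, at least three are doubled with probability at least $1-22/\lambda$.

*Proof.* For $y\ne0$, pairwise independence makes both $M_jy=h_j(y)+h_j(0)$ and $\langle u_j,y\rangle$ uniform. So every nonzero linear functional of $u_j$ is unbiased, and the same holds for $M_j^\top v$ when $v\neq0$. These vectors are therefore uniform. Since $u_j$ is independent of $M_j$, the frequencies within one array are uniform and pairwise independent.

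There are $R=\binom t2k^2$ pairs of indices $\{(j,v),(j',v')\}$ with $j\ne j'$. Say that a pair *hits* $\xi$ if its frequencies are $(\xi,0)$ and $(\xi,1)$ in some order. Let $Z_\xi$ count the pairs that hit $\xi$, and let $Z=\sum_\xi Z_\xi$. Each pair hits some $\xi$ with probability $1/(2N)$, so $\mathbb EZ=\lambda$.

Two distinct pairs involve three or four indices, at most two from each array. The frequencies at these indices are thus independent, and both pairs hit with probability $(2N)^{-2}$. Hence $\operatorname{Var}Z\le\lambda$, and

$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\lambda}{1+\lambda}.$$

Each pair shares an index with at most $2m$ others. Two disjoint pairs hit the same $\xi$ with probability $(2N)^{-2}/N$. If $m\le N$, then $\lambda\le N/4$, and so

$$\mathbb E\sum_\xi Z_\xi^2\le\lambda+\frac{\lambda m}{N}+\frac{\lambda^2}{N}\le\frac94\lambda .$$

If at most two $\xi$ are doubled, then either $Z<\lambda/2$ or $\sum_\xi Z_\xi^2\ge\lambda^2/8$. These events have probabilities at most $4/\lambda$ and $18/\lambda$. ∎

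### B.3 Isolating a key

**Lemma 4** ([15]). Let real numbers $\theta_F$ be given for $F\subseteq[T]$ with $1\le|F|\le r$, and suppose $\sum_F\theta_F^2\le e^{-2r}$. Then some law on $\{\pm1\}^T$ has moments $\mathbb E\prod_{l\in F}z_l=\theta_F$ for all these $F$.

*Proof.* Polynomials of degree at most $r$ on the uniform cube satisfy $\|f\|_2\le e^r\|f\|_1$ [18, Theorem 9.22]. On this space, the functional $f\mapsto\sum_F\theta_F\hat f(F)$ is therefore bounded in absolute value by $\|f\|_1$. By the Hahn–Banach theorem it equals $\mathbb E[\psi f]$ for some function with $|\psi|\le1$. It vanishes on constants, so $1+\psi$ is the required density. ∎

**Lemma 5.** For every key $i$ and fixed $r\ge2$, there is an $r$-wise independent bin function under which $i$ is alone in its bin with probability $\Omega(\min\{\pi_r,(k/n)^{q-1}\})$.

*Proof.* Put $K=k/2$ and $T=\lceil4n/k\rceil\le5n/k$. Let

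$$\rho=\tfrac13e^{-r}\cdot\begin{cases}\min\{T^{1-q},KT^{-q}\},&r\text{ even},\\ T^{-q},&r\text{ odd}.\end{cases}$$

*Two laws on $\{\pm1\}^T$.* Consider the sets $F\subseteq[T]$ with $1\le|F|\le r$. Call $F$ a *top set* if $r$ is even and $|F|=r$. Let $\phi_F=1/K$ on top sets, $\phi_F=1$ on the other sets of even size, and $\phi_F=0$ on sets of odd size.

The sum $\sum_F\phi_F^2$ is at most $T^{2q}$ for odd $r$, and at most $T^{2q-2}+T^{2q}/K^2$ for even $r$. Hence $\rho^2\sum_F\phi_F^2\le\frac29e^{-2r}$. Since $\rho\le1/2$, Lemma 4 provides:

- a law $\mu'$ with moments $-\rho\phi_F/(1-\rho)$;
- a law $\mu_0$ with moments $-\rho/K$ on top sets and $0$ on the other sets.

Let $\mu_1=\rho\cdot\mathrm{Unif}\{\mathbf 1,-\mathbf 1\}+(1-\rho)\mu'$. Its moments are $\rho(1-1/K)$ on top sets and $0$ on the other sets.

*The bin function.* Identify a bin with a group in $[K]$ and a bit in $\{\pm1\}$. Assign all keys to groups independently and uniformly, and give $i$ an independent uniform bit. Independently in each group, assign bits to the keys other than $i$ as follows.

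- If there are more than $T$ such keys, use independent uniform bits.
- Otherwise draw a string from $\mu_1$ if the group contains $i$, and from $\mu_0$ if it does not. Give its initial entries to these keys in increasing order.

*Independence.* Let $X$ be a set of at most $r$ keys, and condition on their groups. We must show that the product of the bits over each nonempty $Y\subseteq X$ has mean zero. This is clear if $i\in Y$.

Otherwise, condition also on the groups of all keys other than $i$. For each value of the group of $i$, the mean factors over groups. It vanishes unless $r$ is even and $Y$ consists of $r$ keys from a single group that uses $\mu_0$ or $\mu_1$. In that case $Y=X$, so $i\notin X$ and the group of $i$ is still uniform. The mean is then

$$\frac1K\,\rho\Big(1-\frac1K\Big)-\Big(1-\frac1K\Big)\frac\rho K=0 .$$

*Isolation.* By Markov's inequality, the group of $i$ has at most $T$ other keys with probability at least $1/2$. Given this, they all receive the bit opposite to that of $i$ with probability at least $\rho/2$. So $i$ is alone with probability at least $\rho/4$. ∎

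### B.4 Completing the proof

Both upper bounds follow from Lemmas 1 and 2.

For the lower bound in (a), choose $N=2^d$ with $n-1\le N<2(n-1)$. Label the coordinates $0,\dots,n-2$ and $N$, and apply uniformly random affine functions to the labels. Any three distinct points of a binary vector space are affinely independent, so this is a $(3,3)$-scheme.

If $\xi$ is doubled, the row space contains $\chi_{(\xi,0)}-\chi_{(\xi,1)}$, which is twice the unit vector of the last coordinate. By Lemma 3, that coordinate is exposed with probability at least $\lambda/(1+\lambda)$, where $\lambda\ge t^2k^2/(16n)$.

For the lower bound in (b), use Lemma 5 with $r=2$ independently in each array, with fully random signs. A key that is alone in some bin is exposed. This happens with probability $\Omega(\min\{1,tk^2/n\})$. Lemma 1 completes both parts. ∎

## C Proof for Theorem 2

Fix a key $i$. Call one of the $m$ bins *light* if it holds fewer than $n/(2k)$ keys other than $i$. We first show that a limited number of light bins does no harm when $i$ avoids them.

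**Lemma 6.** Let $J\ge1$. Fix bin functions for which at most $J$ bins are light and no light bin contains $i$. If the signs are $2p$-wise independent for an integer $p\ge1$, then

$$\Pr[\ell_i>8m/n]\le m\,(256\,pmJ/n)^p .$$

*Proof.* Let $L=n/(4kJ)$, and let $\mathcal C$ initially contain all keys other than $i$. While some bin has at least one but fewer than $L$ keys of $\mathcal C$, select that bin and delete those keys from $\mathcal C$.

Each bin is selected at most once. As long as only light bins have been selected, at most $JL=n/(4k)$ keys have been deleted. Every non-light bin then retains at least $n/(4k)\ge L$ keys. By induction, only light bins are ever selected. At the end, each bin has either no keys of $\mathcal C$ or at least $L$, and each bin containing $i$ has at least $n/(4k)$.

Restrict to the $m'\le m$ bins that meet $\mathcal C$. The columns $A_y$ with $y\in\mathcal C\cup\{i\}$ are supported on these bins. Let $D$ be the diagonal matrix that counts the keys of $\mathcal C$ in each of them, and set

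$$v_y=D^{-1/2}A_y,\qquad G=\sum_{y\in\mathcal C}v_yv_y^\top .$$

Then $\mathbb EG=I$, $\|v_y\|^2\le t/L$ and $\|v_i\|^2\le4m/n$.

Suppose $G\succeq I/2$. Define $z_y=v_y^\top G^{-1}v_i$ on $\mathcal C$ and $z_y=0$ elsewhere. Then $Az=Ae_i$, so

$$\ell_i=\operatorname{dist}(e_i,\ker A)^2\le\|z\|^2=v_i^\top G^{-1}v_i\le8m/n .$$

It remains to bound $\Pr[G\not\succeq I/2]$. Let $\varphi=(\mathbb E\operatorname{tr}(G-I)^{2p}/m')^{1/(2p)}$. Each term in the expansion of this trace involves at most $2p$ keys, so we may compute $\varphi$ with fully independent signs.

The matrix Khintchine inequality [19] states that symmetric matrices $H_y$ and independent uniform signs $\epsilon_y$ satisfy

$$\mathbb E\operatorname{tr}\Big(\sum_y\epsilon_yH_y\Big)^{2p}\le(2p-1)^p\operatorname{tr}\Big(\sum_yH_y^2\Big)^p .$$

Symmetrize $G-\mathbb EG$ and apply this with $H_y=v_yv_y^\top$. Since $\sum_yH_y^2\preceq(t/L)G$,

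$$\varphi^2\le\kappa\,(\mathbb E\operatorname{tr}G^p/m')^{1/p}\le\kappa(1+\varphi),\qquad\kappa=8pt/L .$$

The claimed bound equals $m(8\kappa)^p$, so we may assume $\kappa\le1/8$. Then $\varphi\le1$, and hence $\varphi^2\le2\kappa$. Markov's inequality gives $\Pr[G\not\succeq I/2]\le4^pm'\varphi^{2p}\le m(8\kappa)^p$. ∎

We now prove the theorem.

**Lower bound.** In all three cases $k^2\le n$, so $\pi_r\le(k/n)^{q-1}$. Use Lemma 5 independently in each array, with fully random signs. Key $i$ is exposed with probability $\Omega(\min\{1,t\pi_r\})$.

**Light bins.** The number of keys other than $i$ in a fixed bin has mean $(n-1)/k$. Its $2q$-th central moment equals that of a binomial variable, and is $O((n/k)^q)$. So the bin is light with probability $O((k/n)^q)$. Also, by Lemma 1,

$$\delta^{\rm pub}(\varepsilon)\le e\max_i\Pr[\ell_i>8m/n]+e^{1-\ell_0n/(8m)} .$$

**Case (a).** In each array, the bin of $i$ is light with probability $O(\pi_r)$. For even $r$, this is a union bound over the $k$ bins. For odd $r$, the other keys remain $2q$-wise independent after conditioning on the bin of $i$, so no union bound is needed.

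The expected total number of light bins is $O(tk(k/n)^q)$. More than $k$ bins are therefore light with probability $O(t(k/n)^q)=O(t\pi_r)$.

Outside these events, apply Lemma 6 with $J=k$ and $p=\lceil(r+1)\ln n\rceil$. Take

$$c=\min\Big\{\frac1{1400(r+1)},\ \frac{\ell_0}{8r}\Big\}.$$

Then $256pmk/n\le1/e$, so the probability in Lemma 6 is at most $n^{-r}$. Also $e^{1-\ell_0n/(8m)}\le e\,n^{-r}$. Since $n^{-r}\le\pi_r$, we obtain $\delta^{\rm pub}(\varepsilon)=O(t\pi_r)$.

**Cases (b) and (c).** No bin is light except with probability $O(m(k/n)^q)$. For fixed $p$, Lemma 6 with $J=1$ shows that every $(2q,2p)$-scheme satisfies

$$\delta^{\rm pub}(\varepsilon)=O\big(m(k/n)^q+m(m/n)^p\big).\tag{3}$$

The first term is $t\pi_r$. In (b), take $p=2q$ and note that $(m/n)^2\le k/n$. In (c), take $p=q$. In both cases the second term is $O(t\pi_r)$. ∎

## D Proof for Theorem 3

**(a)** A doubled frequency exposes coordinate $N$, as in §B.4. Apply Lemmas 1 and 3.

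**(b)** Put $c=x_N$ and $g_\xi=\sum_{y<N}(-1)^{\langle\xi,y\rangle}x_y$. The vector $(g_\xi)$ has a joint density, because the Walsh–Hadamard transform is invertible. Condition on the hash functions. By (2), $\mathcal V$ consists of the numbers $\pm(g_\xi+(-1)^\tau c)$ for the frequencies $(\xi,\tau)$ that occur.

Every difference of two elements of $\mathcal V$ therefore has the form

$$(f-f')+(\theta-\theta')c,$$

where $f,f'$ are among the linear forms $\pm g_\xi$ and $\theta,\theta'\in\{\pm1\}$. Almost surely, two such differences are equal only if their linear forms agree and their constant terms agree.

Suppose $c\neq0$. A nonzero form $f-f'$ arises only from $(f,f')$ and $(-f',-f)$. Each value of $\theta-\theta'$ arises from at most two pairs of signs. So a difference with a nonzero form occurs at most four times.

The only positive difference with zero form is $2|c|$, and it occurs twice for each doubled $\xi$. The algorithm is thus correct whenever three frequencies are doubled. By Lemma 3, this has probability at least $1-22/\lambda$.

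If $c=0$, then almost surely every positive difference occurs at most twice, and the algorithm returns $0$.

**(c)** By (2), the row space is spanned by at most $m$ characters of $\mathbb F_2^d$. Distinct characters are orthogonal and have entries $\pm1$. Hence $\ell_i=\operatorname{rank}(A)/n\le m/n$ for every $i$, and Lemma 1 applies. ∎

**Finite precision.** In the setting of (a), suppose that each counter is perturbed by at most $\eta<\alpha/(2k)$. Each difference then moves by at most $2k\eta$. Consider the event that some computed difference is within $2k\eta$ of $2\alpha$. If $x_N=\alpha$, its probability is at least $\lambda/(1+\lambda)$.

If $x_N=0$, the event requires an exact difference within $4k\eta<2\alpha$ of $2\alpha$. Given the hash functions, each of the at most $4m^2$ exact differences is zero or is Gaussian with variance at least $2N\sigma^2$. The rounded sketch therefore has

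$$\delta(\varepsilon)\ge\frac{\lambda}{1+\lambda}-e^{\varepsilon}\,\frac{10m^2k\eta}{\sigma\sqrt N}.$$

For $\eta=\sigma n^{-4}$ and fixed $\varepsilon$, the second term is negligible compared with the first.

## E Proofs for Theorem 4 and Corollary 5

**Theorem 4(a).** Let $G=(k/n)AA^\top$, so that $\operatorname{tr}G=m$. We have $\|A_y\|^2=t$, and $\mathbb E\langle A_y,A_{y'}\rangle^2=t/k$ for $y\ne y'$. Hence $\mathbb E\operatorname{tr}G^2\le m^2/n+m$, which gives $\mathbb E\|G-I\|_F^2\le m^2/n$.

Let $X$ be the set of exposed coordinates. Choosing a preimage of each $e_i$, $i\in X$, gives a subspace of $\mathbb R^m$ of dimension $|X|$ that $A^\top$ maps into $\mathbb R^X$. The orthogonal projection $\Pi$ onto this subspace annihilates $A_y$ for $y\notin X$, so $\operatorname{tr}(\Pi G)\le|X|m/n\le|X|/2$. Therefore

$$|X|/2\le\operatorname{tr}\big(\Pi(I-G)\big)\le\sqrt{|X|}\,\|I-G\|_F .$$

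Thus $|X|\le4\|I-G\|_F^2$, and taking expectations proves the claim.

**Theorem 4(b).** Choose $d'\le d$ with $\nu\le2^{d'}<2\nu$, and regard $\mathbb F_2^{d'}$ as the low bits of $\mathbb F_2^{d+1}$. Consider the affine map

$$(v,v')\mapsto\big(\omega_1(v)+\omega_2(v'),\ \text{the low } d' \text{ bits of }\omega_1(v)\big)\in\mathbb F_2^{d+1}\times\mathbb F_2^{d'}.$$

If it is not onto, some nonzero pair $(y,z)\in\mathbb F_2^{d+1}\times\mathbb F_2^{d'}$ satisfies $M_1(y+z)=0$ and $M_2y=0$. Fewer than $2^{d'+1}$ nonzero pairs have $y=0$ or $y=z$, and each satisfies these equations with probability $1/k$. Every other nonzero pair does so with probability $1/k^2$. The map therefore fails to be onto with probability at most $2^{d'+1}(k+N)/k^2\le8N\nu/k^2$.

If it is onto, then every $\zeta\in\mathbb F_2^{d'}$ forms the low bits of some doubled $\xi$. The vector $\chi_{(\xi,0)}-\chi_{(\xi,1)}$ vanishes on keys below $N$ and equals $2(-1)^{\langle\zeta,z\rangle}$ at key $N+z$. As $\zeta$ varies, these vectors span all vectors supported on the last $\nu$ keys. ∎

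**Corollary 5.** For the upper bounds, publish the hash functions. The data entries shared by the two inputs then contribute the same known shift. What remains is the sketch of one entry and $n_1$ Gaussians under an $(r,r')$-scheme, so the bounds on $\delta^{\rm pub}$ apply.

For the lower bounds, set all data entries but one to zero and hash their keys fully at random. On the remaining $n_1+1$ keys, use the schemes constructed above. ∎
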